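# Settling rate and path length of projected push-sum with nonidentical constraints over unbalanced digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projected push-sum algorithm with $N$ nonidentical compact convex constraint sets is studied on a fixed strongly connected digraph with self-loops. For feasibility problems, the worst-case movement in round $t$, relative to the initial distance from the solutions, is shown to lie asymptotically between $\sigma/(\mathrm et)$ and $\sigma/(2t)$, where $\sigma$ is the sector constant of the weight matrix. The lower bound holds on every such digraph, and the upper bound needs no constraint regularity. For convex costs with Lipschitz gradients, the trajectory is shown to have finite length, either with a small constant step size, or with regular sets and step sizes proportional to $(t+1)^{-p}$, $1/2<p\le1$. Examples show that the length can be infinite if the weights alternate between two matrices or the gradients are merely continuous.

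**Key words:** Distributed optimization; Nonidentical constraints; Push-sum; Lower bound; Finite length

## 1 Introduction

In many networked problems, such as economic dispatch, agents must agree on a decision while each knows only its own constraint set. Nedić et al. (2010) combined averaging with local projections for this purpose on balanced graphs. Unbalanced graphs were treated with row-stochastic weights by Mai and Abed (2019) and with push-sum weights by Zimmermann et al. (2020). Xu et al. (2023) studied projected push-sum with nonidentical sets and obtained convergence from a constraint regularity condition. They gave no rate, and proposed time-varying graphs as a next step.

We ask how far that convergence statement can be strengthened. How fast do the agents stop moving, and is their total movement finite? In dispatch, the second question asks whether the cumulative adjustment of the incremental costs is bounded.

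Answers are known under additional structure. With symmetric weights and a constant step size, the iteration is a projected gradient method. Under the usual step restrictions, its increments are $O(1/t)$ (Davis and Yin, 2016) and its trajectory is self-contracted (Böhm and Daniilidis, 2022), hence of finite length (Manselli and Pucci, 1991; Daniilidis et al., 2015). For cyclic projections onto subspaces, an $O(1/t)$ bound follows from the numerical range (Badea and Seifert, 2016). Finite length of successive projections has been studied for subspaces (Güntürk and Thao, 2019) and polyhedral cones (Bauschke and Tung, 2026).

However, with directed weights and general convex sets, the iteration is neither linear nor a gradient method. To our knowledge, the best available bound on its increments is then the $o(t^{-1/2})$ bound for averaged maps (Davis and Yin, 2016), which does not give finite length.

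This paper makes three contributions, for strongly connected digraphs with self-loops.

1. For constant costs and each fixed weight matrix, the worst-case increment is determined asymptotically within the factor $\mathrm e/2<1.36$ (Theorem 1). It has order $1/t$, and its constant is governed by the asymmetry of the network.
2. For fixed weights and Lipschitz gradients, the trajectory has finite length (Theorem 2). This holds for arbitrary compact convex sets with a small constant step size, and for regular sets with steps $\alpha_0(t+1)^{-p}$, $1/2<p\le1$.
3. The length admits no dimension-free bound (Corollary 1). It can be infinite under period-two switching, or with merely continuous gradients (Section 4).

## 2 Preliminaries

The Euclidean norm on $\mathbb R^n$ is $|\cdot|$. A vector $\nu$ is *normal* to a convex set $X$ at $u\in X$ if $\langle\nu,z-u\rangle\le0$ for all $z\in X$. Lemmas 1 and 2 hold in any Euclidean space.

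**Lemma 1** (Bauschke and Combettes, 2017) Let $P$ be the projection onto a nonempty closed convex set. Then $v-Pv$ is normal to the set at $Pv$, and $\|Pv-Pv'\|^2\le\langle v-v',Pv-Pv'\rangle$. Normals $\nu,\nu'$ at $u,u'$ satisfy $\langle\nu-\nu',u-u'\rangle\ge0$.

**Lemma 2** (Bauschke and Combettes, 2017) Let $F$ be convex with an $M$-Lipschitz gradient $G$. Then $F(y+d)\le F(y)+\langle G(y),d\rangle+\frac M2\|d\|^2$. Moreover, $I-sG$ is nonexpansive if $s\ge0$ and $sM\le2$.

**Lemma 3** (Stepanov and Teplitskaya, 2017) Each finite-dimensional normed space has a constant $C$ with the following property. If a sequence $a^0,\dots,a^m$ is self-contracted, that is, $\|a^j-a^l\|\le\|a^{j-1}-a^l\|$ for $1\le j\le l\le m$, then
$$\sum_{j=1}^m\|a^j-a^{j-1}\|\le C\operatorname{diam}\{a^0,\dots,a^m\}.$$

Lemmas 1 and 2 supply the one-step estimates. Lemma 3 will be applied with a non-Euclidean norm.

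## 3 Main results

### 3.1 Problem formulation

For $N\ge2$, consider
$$\min_{y\in\mathbb R^n}\ f(y)=\sum_{i=1}^Nf_i(y)\quad\text{s.t.}\quad y\in Y=\bigcap_{i=1}^NY_i,\tag{1}$$
with optimal value $f^*$.

**Assumption 1** The sets $Y_i$ are compact and convex, $Y\ne\varnothing$, and the $f_i$ are convex and continuously differentiable.

**Assumption 2** The weight matrix $B$ is column-stochastic, its digraph is strongly connected, and $b=\min_iB_{ii}>0$.

The sets are called *regular* if, for some $R$,
$$\operatorname{dist}(y,Y)\le R\max_i\operatorname{dist}(y,Y_i)\quad\text{for all }y\in\textstyle\bigcup_iY_i.\tag{2}$$

**Remark 1** Xu et al. (2023) infer (2) from compactness. The sets in Example 1 below show that it is a separate hypothesis. We assume it only where stated.

### 3.2 Distributed algorithm

With $x_i(0)=1$ and arbitrary $y_i(0)$, the algorithm of Xu et al. (2023) is
$$x_i(t+1)=\sum_jB_{ij}x_j(t),\tag{3a}$$
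$$y_i(t+1)=P_{Y_i}\Big(\sum_jQ_{ij}(t+1)y_j(t)-\frac{\alpha_t\nabla f_i(y_i(t))}{x_i(t+1)}\Big),\tag{3b}$$
where $Q_{ij}(t+1)=B_{ij}x_j(t)/x_i(t+1)$.

By the Perron–Frobenius theorem, $x(t)$ converges geometrically to a positive vector $\phi$ with $B\phi=\phi$ and $\sum_i\phi_i=N$. Hence the row-stochastic matrices $Q(t)$ converge geometrically to the matrix $Q$ with entries $B_{ij}\phi_j/\phi_i$. We have $\phi^{\mathrm T}Q=\phi^{\mathrm T}$ and $Q_{ii}\ge b$.

Equip $(\mathbb R^n)^N$ with $\langle y,z\rangle=\sum_i\phi_iy_i^{\mathrm T}z_i$ and the associated norm $\|\cdot\|$. Subscripts $r,s,t$ denote rounds. Thus $y_t$ is the stacked state and $d_t=y_{t+1}-y_t$ is its increment. Let $P$ be the projection onto $Y_0=\prod_iY_i$, and let $\mathcal Y=\{(u,\dots,u):u\in Y\}$.

The function $F(y)=\sum_if_i(y_i)$ has gradient $G(y)=(\nabla f_i(y_i)/\phi_i)_i$. For bounded step sizes, algorithm (3) becomes
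$$y_{t+1}=P(U_ty_t+e_t),\qquad U_t=Q-\alpha_tG,\qquad\|e_t\|\le C\eta^t,\tag{4}$$
for some $\eta\in(0,1)$. Put $L=I-Q$ and
$$|z|_L^2=\langle Lz,z\rangle=\tfrac12\sum_{i,j}\phi_iQ_{ij}|z_i-z_j|^2.$$
This seminorm vanishes exactly on consensus vectors. The *sector constant* of $B$ is
$$\sigma=\max_{\xi\in\mathbb C^N\text{ nonconstant}}\frac{|\mu(\xi)|}{\operatorname{Re}\mu(\xi)},\qquad\mu(\xi)=\sum_{i,j}\phi_iQ_{ij}\bar\xi_i(\xi_i-\xi_j).\tag{5}$$
Sector conditions, and their verification by cycle decomposition, are standard for nonreversible Markov chains (Komorowski et al., 2012).

### 3.3 Analysis of the settling rate

Lemma 4 collects the properties of the network. Lemma 5 gives an upper bound, Lemma 6 constructs the hard instances, and Theorem 1 combines them. Assumptions 1 and 2 are in force throughout Section 3.

**Lemma 4** The following statements hold.

(1) For all $z$,
$$\|Lz\|^2\le2(1-b)|z|_L^2,\quad|z|_L^2\le2(1-b)\|z\|^2,\quad\|Qz\|^2\le\|z\|^2-2b|z|_L^2.\tag{6}$$

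(2) There is a linear map $Z$ such that, for all $y,z$,
$$2\langle Ly,z\rangle=\langle LZy,z\rangle+\langle Zy,Lz\rangle,\quad|Zy|_L\le\sigma|y|_L,\quad|\langle Ly,z\rangle|\le\sigma|y|_L|z|_L.\tag{7}$$

(3) $1\le\sigma\le1/\sin(\pi/N)$. The lower value occurs exactly when $B_{ij}\phi_j$ is symmetric, and directed rings attain the upper value.

**Proof** Write $Q=bI+(1-b)W$. The matrix $W$ is row-stochastic with $\phi^{\mathrm T}W=\phi^{\mathrm T}$, so $\|Wz\|\le\|z\|$. Expanding this inequality gives the first part of (6), which implies the other two.

Let $S$ and $K$ be the self-adjoint and skew-adjoint parts of $L$. Both vanish on consensus vectors, and $S$ is positive definite on their orthogonal complement. On that complement, $T=S^{-1/2}KS^{-1/2}$ is skew-adjoint, and $\max|\operatorname{Im}\mu|/\operatorname{Re}\mu=\|T\|$. Hence $\sigma=(1+\|T\|^2)^{1/2}=\|I+T\|$. Taking $Z=S^{-1}L$ gives (7). Also, $\sigma=1$ exactly when $K=0$.

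Finally, $(\phi_iQ_{ij})$ is a circulation, so it is a nonnegative combination of simple cycles. By the discrete Fourier transform, a cycle of length $l$ contributes to $\mu(\xi)$ a nonnegative combination of the numbers $1-\mathrm e^{2\pi\mathrm ik/l}$. The nonzero ones have arguments of modulus at most $\pi/2-\pi/l$. This gives the upper bound. On a ring, the first Fourier mode attains it. ∎

The next proof uses a time-weighted energy, as in the smoothing estimate for gradient flows (Brezis, 1973). Here (7) takes the place of a potential function.

**Lemma 5** Let $y_0\in Y_0$, $\bar y\in\mathcal Y$, $\|y_0-\bar y\|\le1$, and $y_{t+1}=P(Qy_t)$. Then
$$t\|d_t\|\le\frac{\sigma}{2b}\qquad\text{and}\qquad t\|d_t\|\le\frac\sigma2+o(1),$$
where the $o(1)$ term depends only on $B$ and $t$.

**Proof** Put $h_t=y_t-\bar y$ and $g_t=\|d_t\|^2-\|d_{t+1}\|^2$. Nonexpansiveness of $P$ and (6) give
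$$2b|y_t|_L^2\le\|h_t\|^2-\|h_{t+1}\|^2,\qquad2b|d_t|_L^2\le g_t.\tag{8}$$
The vector $-Ly_t-d_t$ is normal to $Y_0$ at $y_{t+1}$. Testing it against $y_t$ and $\bar y$ gives
$$\|d_t\|^2\le-\langle Ly_t,d_t\rangle,\qquad|y_t|_L^2\le-\langle d_t,h_{t+1}\rangle-\langle Ly_t,d_t\rangle.\tag{9}$$
Therefore, for any $k\ge0$,
$$(k+1)^2\|d_{t+1}\|^2-k^2\|d_t\|^2\le-2(k+1)\langle Ly_t,d_t\rangle-(k+1)^2g_t.\tag{10}$$
By (7) and (8), the right-hand side is at most $\sigma^2|y_t|_L^2/(2b)$. Taking $k=t$ and summing proves the first claim.

Together with (8), the first claim gives, for $r\ge1$,
$$\sum_{t\ge r}|y_t|_L|d_t|_L=O(1/r),\qquad\sum_{t\ge r}(t-r+1)|d_t|_L^2\le\frac1{2b}\sum_{s\ge r}\|d_s\|^2=O(1/r).\tag{11}$$
Since $-2\langle d_t,h_{t+1}\rangle\le\|h_t\|^2-\|h_{t+1}\|^2$, the second inequality in (9) then yields
$$|y_t|_L^2=O(1/t),\qquad\sum_{t\ge r}|y_t|_L^2\le\tfrac12+O(1/r).\tag{12}$$

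We now remove the factor $b$. By Lemma 1, $\|d_{t+1}\|^2\le\langle Qd_t,d_{t+1}\rangle$, so
$$\sum_{i,j}\phi_iQ_{ij}|d_{t+1,i}-d_{t,j}|^2=\|d_{t+1}\|^2+\|d_t\|^2-2\langle Qd_t,d_{t+1}\rangle\le g_t.$$
For $\zeta_t=Zy_t$, we have the identity
$$\langle L\zeta_t,d_{t+1}\rangle+\langle\zeta_t,Ld_t\rangle=\sum_{i,j}\phi_iQ_{ij}(\zeta_{t,i}-\zeta_{t,j})^{\mathrm T}(d_{t+1,i}-d_{t,j}).$$
The Cauchy–Schwarz inequality and (7) therefore give
$$-2\langle Ly_t,d_t\rangle\le\sigma|y_t|_L\sqrt{2g_t}+\langle L\zeta_t,d_{t+1}-d_t\rangle.$$
Insert this into (10) with $t=r+k$, maximize over $g_t$, and sum over $0\le k<m$. This gives
$$m^2\|d_{r+m}\|^2\le\frac{\sigma^2}2\sum_{t\ge r}|y_t|_L^2+\sum_{t=r}^{r+m-1}(t-r+1)\langle L\zeta_t,d_{t+1}-d_t\rangle.$$
Summation by parts turns the last sum into
$$m\langle L\zeta_{r+m},d_{r+m}\rangle-\sum_{t=r}^{r+m-1}\Big((t-r+1)\langle LZd_t,d_{t+1}\rangle+\langle L\zeta_t,d_t\rangle\Big).$$
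This is $O(r^{-1/2})$ by (7), (11), (12) and the first claim. Hence $m^2\|d_{r+m}\|^2\le\sigma^2/4+O(r^{-1/2})$. Take $r=\lceil\sqrt t\,\rceil$ and $m=t-r$. ∎

For the rest of this subsection the costs are constant, so the step sizes play no role. Define the initial distance $D$ by
$$D^2=\min_{u\in Y}\sum_i|y_i(0)-u|^2.$$
The following construction converts the asymmetry of the network into a slow rotation of all agents.

**Lemma 6** For every $B$ and $\varepsilon>0$, there are regular sets $Y_i\subset\mathbb R^4$ and initial values with $D=\sqrt N$ for which algorithm (3) with constant costs satisfies
$$\|d_t\|=(1+o(1))\,D\sigma\varepsilon^2\mathrm e^{-\varepsilon^2t}\qquad(\varepsilon\to0),\tag{13}$$
uniformly for $\varepsilon^2t$ in any compact subset of $(0,\infty)$.

**Proof** Take a maximizer $\xi$ in (5), scaled so that $\operatorname{Re}\mu(\xi)=N$. Identify $\mathbb R^4$ with $\mathbb C^2$, and set
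$$u_i=\frac{(1,\varepsilon\xi_i)}{\sqrt{1+\varepsilon^2|\xi_i|^2}},\qquad Y_i=\{cu_i:c\in\mathbb C,\ |c|\le1\},\qquad y_i(0)=u_i.$$
The subspaces $\mathbb Cu_i$ have intersection $\{0\}$. Thus (2) holds and $D=\sqrt N$.

All averages lie in the unit ball, where $P_{Y_i}$ is the linear projection onto $\mathbb Cu_i$. Writing $y_i(t)=c_i(t)u_i$, we obtain $c(t+1)=(Q(t+1)\circ\Gamma)c(t)$. Here $\circ$ is the entrywise product, and
$$\Gamma_{ij}=u_i^*u_j=1+\varepsilon^2\big(\bar\xi_i\xi_j-\tfrac12|\xi_i|^2-\tfrac12|\xi_j|^2\big)+O(\varepsilon^4).$$
These iteration matrices and their limit $A=Q\circ\Gamma$ are nonexpansive in the maximum norm. Let $r=\lceil1/\varepsilon\rceil$. Since the $Q(t)$ are row-stochastic, $c(r)=\mathbf 1+O(\varepsilon)$. Moreover, $c(t)=A^{t-r}c(r)+O(\eta^r)$ for all $t\ge r$.

The eigenvalue $1$ of $Q$ is simple, and its other eigenvalues lie inside the unit circle. By first-order perturbation, $A$ has a simple eigenvalue
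$$\lambda=1+\tfrac1N\phi^{\mathrm T}(A-Q)\mathbf 1+O(\varepsilon^4)=1-\varepsilon^2\mu(\xi)/N+O(\varepsilon^4),$$
with spectral projector $\Pi=\mathbf 1\phi^{\mathrm T}/N+O(\varepsilon^2)$. Also, $A^s=\lambda^s\Pi+O(\eta_1^s)$ uniformly for small $\varepsilon$, with some $\eta_1\in(\eta,1)$. For $t\ge2r$, it follows that
$$c(t+1)-c(t)=(\lambda-1)\lambda^{t-r}(\mathbf 1+O(\varepsilon))+O(\eta_1^r).$$
Now $|\lambda-1|=\sigma\varepsilon^2+O(\varepsilon^4)$, $|\lambda|=1-\varepsilon^2+O(\varepsilon^4)$ and $\sum_i\phi_i=N$, which give (13). ∎

**Theorem 1** Fix $B$ satisfying Assumption 2, and run algorithm (3) with constant costs. Let $\omega(t)$ be the supremum of $\|d_t\|/D$ over all dimensions, all sets satisfying Assumption 1, and all initial values with $D>0$. Then
$$\frac\sigma{\mathrm e}\le\liminf_{t\to\infty}t\,\omega(t)\le\limsup_{t\to\infty}t\,\omega(t)\le\frac\sigma2.$$
The lower bound already holds for regular sets in $\mathbb R^4$.

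**Proof** For the lower bound, take $\varepsilon=t^{-1/2}$ in Lemma 6.

For the upper bound, scale so that $D=1$. Let $u$ attain the minimum defining $D$, and put $\bar y=(u,\dots,u)$. By Jensen's inequality and column stochasticity, $\sum_ix_i(t)|y_i(t)-u|^2$ is nonincreasing. Since $e_t=(Q(t+1)-Q)(y_t-\bar y)$, we get
$$\|y_t-\bar y\|\le1+C\eta^t,\qquad\|e_t\|\le C\eta^t,\tag{14}$$
with $C$ and $\eta$ depending only on $B$.

Start an orbit of $P\circ Q$ from $y_r$, where $r=\lceil\sqrt t\,\rceil$. By nonexpansiveness, it stays within $O(\eta^r)$ of the true trajectory. Lemma 5, after scaling, gives $\|d_t\|\le(\sigma/2+o(1))/(t-r)+O(\eta^r)$, uniformly over the instances. ∎

**Remark 2** By Lemma 4, the asymptotic constant is at most $1/(2\sin(\pi/N))$, however small the push-sum weights or the spectral gap may be. For the nine-node matrix of Xu et al. (2023), $1<\sigma<2.93$.

### 3.4 Analysis of the path length

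A bound of order $1/t$ is not summable, so finite length needs a further argument. We now allow nonconstant costs.

**Assumption 3** For some $M\ge0$, each $\nabla f_i$ is $M\phi_i$-Lipschitz, and one of the following holds:

- (S1) $\alpha_t\equiv\alpha_0>0$ and $\alpha_0M\le b$;
- (S2) $\alpha_t=\alpha_0(t+1)^{-p}$ with $\alpha_0>0$ and $1/2<p\le1$, and the sets are regular.

We split the trajectory into blocks. Lemma 7 gives two dissipation inequalities, and Lemma 8 bounds the lengths of the blocks in terms of their diameters. Theorem 2 then sums the diameters by Lemma 3.

Assumption 3 is in force until Corollary 1. The letter $C$ denotes constants independent of round and block indices. All rounds considered are large enough that $t\ge1$ and $\alpha_tM\le b$. Define
$$\tau_t=\sum_{s<t}\alpha_s,\qquad w_t=\frac{d_t}{\alpha_t},\qquad[z]^2=\|z\|^2-\frac b2|z|_L^2,\qquad\rho_t=\begin{cases}t^{-2}&\text{under (S1)},\\t^{-1/2}&\text{under (S2)}.\end{cases}$$
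By (6), $[\cdot]$ is a Euclidean norm with $\frac34\|z\|^2\le[z]^2\le\|z\|^2$.

**Lemma 7** Under (S2), $\operatorname{dist}(y_t,\mathcal Y)+|y_t|_L\le C\alpha_t$. In both cases,
$$\sup_{t\ge r}\|w_t\|^2+\sum_{t\ge r}|w_t|_L^2\le C(\|w_r\|^2+\rho_r^2).\tag{15}$$
Furthermore, for $t\le s$, the vectors $z_t=y_t-y_{s+1}$ satisfy
$$[z_{t+1}]^2+\tfrac b2|z_t|_L^2\le[z_t]^2+C\alpha_t\|w_s\|\,[z_{t+1}]+C\alpha_t\rho_t.\tag{16}$$

**Proof** Under (S2), apply (2) to the first component of any $y\in Y_0$. With connectivity, this gives $\operatorname{dist}(y,\mathcal Y)\le C|y|_L$. By (4) and (6), there is then $\theta<1$ such that
$$\operatorname{dist}(y_{t+1},\mathcal Y)\le\theta\operatorname{dist}(y_t,\mathcal Y)+C\alpha_t.$$
The first claim follows, since $\alpha_{t+1}/\alpha_t\to1$ and $|y|_L\le\sqrt2\operatorname{dist}(y,\mathcal Y)$. Also $\|d_t\|\le\|U_ty_t+e_t-y_t\|\le C\alpha_t$, so $w_t$ is bounded. Under (S1), $w_t$ is bounded by compactness.

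Write
$$U_t=\Big(1-\frac b2\Big)\Big(I-\frac L{1-b/2}\Big)+\frac b2\Big(I-\frac{2\alpha_t}bG\Big).$$
Convexity of the squared norm, Lemma 2 and (6) give
$$\|U_ty-U_tz\|^2\le\|y-z\|^2-b|y-z|_L^2.\tag{17}$$
In particular, $\tilde w_t=(U_ty_{t+1}-U_ty_t)/\alpha_t$ satisfies $\|\tilde w_t\|^2\le\|w_t\|^2-b|w_t|_L^2$. The vector $\nu_{t+1}=(U_ty_t+e_t-y_{t+1})/\alpha_t$ is normal to $Y_0$ at $y_{t+1}$, and
$$w_t+\nu_{t+1}=-Ly_t/\alpha_t-G(y_t)+e_t/\alpha_t,\tag{18}$$
$$\tilde w_t+\nu_{t+1}=-Ly_{t+1}/\alpha_t-G(y_{t+1})+e_t/\alpha_t.\tag{19}$$

Subtract (19) from (18) at round $t+1$, and take the inner product with $2w_{t+1}$. Lemma 1 and (7) give
$$\|w_{t+1}\|^2\le\|\tilde w_t\|^2+2\sigma\beta_t|w_{t+1}|_L+C\eta^t/\alpha_t,\qquad\beta_t=(\alpha_{t+1}^{-1}-\alpha_t^{-1})|y_{t+1}|_L.$$
Young's inequality yields
$$[w_{t+1}]^2+\tfrac b2|w_t|_L^2\le[w_t]^2+C\beta_t^2+C\eta^t/\alpha_t.$$
Here $\beta_t=0$ under (S1) and $\beta_t=O(1/t)$ under (S2). Summing proves (15).

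Next, put $q=y_{s+1}$. The definition of $\nu_{t+1}$ and (19) at round $s$ give
$$\alpha_t(\nu_{t+1}-\nu_{s+1})=U_ty_t-U_tq-z_{t+1}+\alpha_t\tilde w_s+\Big(\frac{\alpha_t}{\alpha_s}-1\Big)Lq+O(\alpha_t\rho_t).$$
The left-hand side has nonnegative inner product with $z_{t+1}$. Hence, by (7) and (17),
$$\|z_{t+1}\|^2\le\|z_t\|^2-b|z_t|_L^2+2\alpha_t\|w_s\|\|z_{t+1}\|+2\sigma\Big(\frac{\alpha_t}{\alpha_s}-1\Big)|q|_L|z_{t+1}|_L+C\alpha_t\rho_t.$$
The term containing $|q|_L$ vanishes under (S1). Under (S2), it is at most $\frac b2|z_{t+1}|_L^2+C\alpha_t^2$, and $\alpha_t\le C\rho_t$. This proves (16). ∎

For $k\ge k_0$, with $k_0$ large, define
$$t_k=\min\{t:\tau_t\ge2^k\},\qquad V_k=\sup_{t\ge t_k}\|w_t\|,\qquad\ell_k=2^kV_k.$$
Let $\delta_k$ be the $[\cdot]$-diameter of the block $X_k=\{y_t:t_k<t\le t_{k+1}\}$.

Under (S1), $\tau_t=\alpha_0t$. Under (S2), $\tau_t\le Ct^a$ for some $a\in(0,1/2)$. In both cases there is therefore $c>0$ such that $\gamma_k=2^{-ck}$ satisfies
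$$2^k\rho_{t_k}\le C\gamma_k^2,\qquad\sum_{t\ge t_k}\alpha_t\rho_t\le C\gamma_k^2.\tag{20}$$

**Lemma 8** For all $k\ge k_0$, $\ell_{k+1}\le\frac12\ell_k+C(\delta_k+\gamma_k)$.

**Proof** Let $r=t_k$, $s=t_{k+1}-1$, $q=y_{s+1}$ and $z_t=y_t-q$. All sums in this proof run over $r<t\le s$. Put $E=\sum\alpha_t\|w_t\|^2$.

Take the inner product of (18) with $d_t$. Using $\langle\nu_{t+1},d_t\rangle\ge0$ and Lemma 2, and then summing, we get
$$\tfrac12E\le F(y_{r+1})-F(q)-\sum\langle Ly_t,w_t\rangle+C\rho_r.$$
By convexity, $F(y_{r+1})-F(q)\le\langle G(y_{r+1})+\nu_{r+1},z_{r+1}\rangle$. Substituting (19) gives
$$\tfrac12E\le CV_k\delta_k+C\rho_r+\Theta,\qquad\Theta=-\frac{\langle Ly_{r+1},z_{r+1}\rangle}{\alpha_r}-\sum\langle Ly_t,w_t\rangle.$$

Under (S1), $\sum w_t=-z_{r+1}/\alpha_0$, so
$$\Theta=-|z_{r+1}|_L^2/\alpha_0-\sum\langle Lz_t,w_t\rangle.$$
In addition, summing (16) gives $\sum|z_t|_L^2\le C(\delta_k^2+\ell_k\delta_k+\gamma_k^2)$.

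Under (S2), Lemma 7 and (7) show that the first term of $\Theta$ is $O(\alpha_r)=O(\rho_r)$. Lemma 7 and (20) also give $\sum|y_t|_L^2\le C\gamma_k^2$.

In either case, (7), (15) and the Cauchy–Schwarz inequality yield
$$E\le C(V_k+\rho_r)\big(\delta_k+\sqrt{\ell_k\delta_k}+\gamma_k\big)+C\rho_r.$$
By (15), $V_{k+1}^2\le C(\|w_t\|^2+\rho_r^2)$ for $r<t\le s$. Average this inequality with the weights $\alpha_t$, whose sum is at least $2^k-2\alpha_0\ge2^{k-1}$. With (20), we obtain
$$\ell_{k+1}^2\le C2^kE+C\gamma_k^4\le C(\ell_k+\gamma_k)\big(\delta_k+\sqrt{\ell_k\delta_k}+\gamma_k\big).$$
By Young's inequality, the last expression is at most $\frac14\ell_k^2+C(\delta_k+\gamma_k)^2$. ∎

**Theorem 2** Under Assumptions 1–3, algorithm (3) satisfies
$$\sum_{t=0}^\infty\|d_t\|<\infty,\qquad\|d_t\|=o(\alpha_t/\tau_t).$$
In particular, $\|d_t\|=o(1/t)$. Under (S2), all agents converge to a common solution of problem (1), and $|f(y_i(t))-f^*|=o(1/\tau_t)$.

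**Proof** Fix an integer $J\ge1$. The constants below do not depend on $J$.

Take $y_r\in X_{k-J}$, $y_t\in X_k$, and $q=y_{s+1}\in X_{k'}$ with $k'\ge k+J$. Let $H$ be the largest $[\cdot]$-distance from $q$ during rounds $r,\dots,t$. Summing (16) up to the round at which $H$ is attained gives
$$H^2\le[y_r-q]^2+C2^kV_{k+J}H+C\gamma_{k-J}^2.$$
Therefore
$$[y_t-q]\le[y_r-q]+\chi_k,\qquad\chi_k=C2^{-J}\ell_{k+J}+C\gamma_{k-J}.\tag{21}$$

Fix $\bar k>k_0$. List one residue class modulo $J$ in $[k_0,\bar k]$ as $k(0)<\dots<k(m)$. Choose $a^m\in X_{k(m)}$ arbitrarily. Going backward, choose $a^j\in X_{k(j)}$ with $[a^j-a^{j+1}]\ge\delta_{k(j)}/2$, which is possible by the triangle inequality.

The errors in (21) can be absorbed into one extra coordinate. Put $h^0=0$ and $h^j=h^{j-1}+\chi_{k(j)}$ for $0<j<m$, and put $h^m=h^{m-1}$ if $m\ge1$. By (21), the sequence $(a^j,h^j)$ is self-contracted in the norm $(a,h)\mapsto[a]+|h|$ on $\mathbb R^{nN+1}$. Since the trajectory is bounded, Lemma 3 gives
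$$\sum_{j=0}^m\delta_{k(j)}\le C+C\sum_{0<j<m}\chi_{k(j)}.$$
Sum over the residue classes and use Lemma 8:
$$\sum_{k=k_0}^{\bar k}\ell_k\le C+C\sum_{k=k_0}^{\bar k}\delta_k\le CJ+C2^{-J}\sum_{k=k_0}^{\bar k}\ell_k.$$
Choose $J$ with $C2^{-J}\le1/2$ and let $\bar k\to\infty$. Then $\sum_k\ell_k<\infty$.

For $t_k\le t<t_{k+1}$, we have $\tau_t\|w_t\|\le2\ell_k$, and the increments in these rounds have total length at most $C\ell_k$. This proves both displayed claims. Moreover, $\alpha_t/\tau_t\le1/t$.

Under (S2), let $\bar y\in\mathcal Y$ be optimal. Convexity and (19) give
$$F(y_{t+1})-f^*\le\langle G(y_{t+1})+\nu_{t+1},y_{t+1}-\bar y\rangle\le C\|w_t\|+C\eta^t/\alpha_t=o(1/\tau_t).$$
By Lemma 7, all agents lie within $O(\alpha_t)=o(1/\tau_t)$ of one point of $Y$. The remaining claims follow. ∎

The next lower bound uses separated time scales, as Gupta et al. (2021) did for gradient descent.

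**Corollary 1** Fix $B$ satisfying Assumption 2. For constant costs, let $\Lambda_n$ be the supremum of $\sum_t\|d_t\|/D$ over all sets in $\mathbb R^n$ satisfying Assumption 1 and all initial values with $D>0$. Then
$$\sigma\sqrt{\lfloor n/4\rfloor}\le\Lambda_n<\infty.$$

**Proof** Take $\alpha_0=1$ and $M=0$, and scale so that $D=1$. The constants in the proof of Theorem 2 then depend only on $B$, $n$, the diameter of the trajectory, and the bound on $e_t$. The last two are controlled by (14), so $\Lambda_n<\infty$.

For $m=\lfloor n/4\rfloor\ge1$, take the Cartesian product of the instances of Lemma 6 with parameters $\varepsilon,\varepsilon^2,\dots,\varepsilon^m$, and fix any remaining coordinates at zero. Then $D=\sqrt{mN}$.

For fixed $a>1$ and small $\varepsilon$, the windows $1/a\le\varepsilon^{2l}t\le a$, $l=1,\dots,m$, are disjoint. By (13), each contributes length at least $\sigma\sqrt N(\mathrm e^{-1/a}-\mathrm e^{-a})-o(1)$. Let $\varepsilon\to0$ and then $a\to\infty$. ∎

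## 4 Examples

This section shows that Theorem 2 extends neither to time-varying weights nor to all continuously differentiable costs. In Examples 1 and 2, $N=3$ and the weights alternate between
$$B^{(0)}=\frac13\begin{bmatrix}1&1&1\\1&1&1\\1&1&1\end{bmatrix},\qquad B^{(1)}=\frac14\begin{bmatrix}1&1&2\\1&2&1\\2&1&1\end{bmatrix}.$$
Each matrix is symmetric and satisfies Assumption 2, and $x_i(t)\equiv1$.

In both examples, agent 3 has zero cost and its projection is never active. With $h_i=y_i-y_3$, its increment alternates between $(h_1+h_2)/3$ and $(2h_1+h_2)/4$. These two linear forms are independent, and each changes by at most $C\|d_t\|$ in round $t$. Thus the disagreement $\Delta_t=\max_{i,j}|y_i(t)-y_j(t)|$ satisfies
$$\Delta_t\le C(\|d_t\|+\|d_{t+1}\|).\tag{22}$$

**Example 1** (Switching with zero costs) Fix $\kappa>2$, and let
$$Y_1=\{(u,v):|u|^\kappa\le v\le1\},\qquad Y_2=-Y_1,\qquad Y_3=[-1,1]^2.$$
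Here $Y=\{0\}$, and (2) fails at $(u,u^\kappa)$ as $u\downarrow0$. Start the agents at $(1,1)$, $(1,-1)$ and $(1,0)$.

In round $t$, each projection replaces a first coordinate $\bar u\in(0,1]$ by a number $u>0$ satisfying $\bar u=u+\lambda\kappa u^{\kappa-1}$. The multiplier $\lambda\ge0$ is at most the projection distance, so $\lambda\le\Delta_t$. Convexity of $u\mapsto u^{2-\kappa}$ gives $u^{2-\kappa}\le\bar u^{2-\kappa}+\kappa^2\Delta_t$.

Let $\underline u_t$ be the smallest first coordinate among the agents, and let $\Sigma_t=\sum_{s<t}\Delta_s$. Averaging does not decrease the smallest first coordinate, so $\underline u_t^{2-\kappa}\le1+\kappa^2\Sigma_t$. The second coordinates of agents 1 and 2 show that $\Delta_t\ge\underline u_t^\kappa$. Hence $\Sigma_T\ge T(1+\kappa^2\Sigma_T)^{-\kappa/(\kappa-2)}$. By (22), there is $c>0$ with
$$\sum_{t\le T}\|d_t\|\ge c\,T^{\frac12-\frac1{2\kappa-2}}.$$

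The exponent approaches $1/2$, which is the largest possible for these weights and zero costs. Indeed, (6) applied to the matrix of each round gives $\sum_t\|d_t\|^2<\infty$. With either matrix held fixed, the same instance has finite length by Theorem 2.

**Example 2** (Switching with identical sets) Let $Y_i=[-1,1]$, $y_i(0)=0$, $f_1(y)=y$, $f_2(y)=-y$ and $f_3=0$, with step sizes as in (S2).

If the projection of agent 1 or agent 2 is inactive in round $t$, then $\alpha_t\le\Delta_t+\|d_t\|$. Otherwise these agents move to $-1$ and $1$, so $2\le\Delta_t+2\|d_t\|$. Since $\sum_t\min\{\alpha_t,2\}=\infty$, inequality (22) shows that the length is infinite.

**Example 3** (Continuous gradients) Let $B$ be fixed and doubly stochastic, and let $1/2<p<1$. Take
$$Y_i=[-1,1],\qquad f_i(y)=\frac{|y|^{2-p}}{2-p},\qquad\alpha_t=(t+1)^{-p}.$$
Agents with equal initial values remain equal. Put $a_t=(t+1)|y_i(t)|$ and $h(a)=a^{1-p}-a$. While $0<a_t<1$,
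$$a_{t+1}=\frac{t+2}{t+1}h(a_t),\qquad|y_i(t+1)-y_i(t)|=\frac{a_t^{1-p}}{t+1}.$$

Let $h^*=\max_{[0,1]}h<1$. Choose $c_1\in(h^*,1)$ and a round $r$ with $\frac{r+2}{r+1}h^*\le c_1$. A sufficiently small $a_0>0$ gives $0<a_t\le c_1$ for $t\le r$.

Next choose $c_0\in(0,a_r]$ so small that $h(c_0)\ge c_0$ and $h(c_1)\ge c_0$. Concavity of $h$ gives $a_t\in[c_0,c_1]$ for all $t\ge r$. The increments are then at least $c_0^{1-p}/(t+1)$, so the length is infinite. This instance meets all the hypotheses of Xu et al. (2023), including (2).

## 5 Conclusions

For feasibility problems on a fixed strongly connected digraph with self-loops, the worst-case increment of projected push-sum has order $\sigma/t$, with an asymptotic constant between $1/\mathrm e$ and $1/2$. Under Assumption 3, convergence can be strengthened to finite length. That strengthening can fail with period-two switching or merely continuous gradients. We have not determined the exact constant in Theorem 1 or the true growth of $\Lambda_n$.
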